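# Local conditions for the relative entropy in Wasserstein space are global

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dello Schiavo, Maas and Pedrotti proved convergence of gradient flows and proximal point sequences in metric spaces under a Kurdyka–Łojasiewicz inequality on a ball around the starting point. We determine what this condition means for the relative entropy in Wasserstein space. If it holds at one starting point other than the equilibrium, with any parameter function, then the reference measure satisfies a global logarithmic Sobolev inequality. Under Chatterjee's form of the condition, the ratio of the local constant to the global one is bounded in terms of the initial entropy alone. For balls of more than twice the critical radius we find the optimal bound, which is governed by the two-point space. These results hold over any complete separable metric space, without curvature assumptions. For McKean–Vlasov energies, a local Kurdyka–Łojasiewicz inequality at a strict local minimiser likewise forces a logarithmic Sobolev inequality for that minimiser.

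## 1. Introduction

Given a probability measure $\pi=e^{-V}\mathrm dx$ on $\mathbb R^n$, consider the Fokker–Planck equation
$$\partial_t\mu_t=\Delta\mu_t+\nabla\cdot(\mu_t\nabla V).\tag{1.1}$$
By [JKO98], this is the gradient flow, for the quadratic Wasserstein distance $W$, of the *relative entropy*
$$H(\mu):=\int\rho\log\rho\,\mathrm d\pi\ \text{ if }\mu=\rho\pi,\qquad H(\mu):=\infty\ \text{ otherwise}.$$
The associated proximal point scheme with step-size $\tau>0$ is
$$\mu_{k+1}\in\operatorname*{arg\,min}_\mu\Big\{H(\mu)+\frac1{2\tau}W(\mu,\mu_k)^2\Big\}.\tag{1.2}$$
We are interested in criteria for the convergence of these dynamics to $\pi$.

Throughout, $(M,\mathsf d)$ is a complete separable metric space, $\mathcal P_2(M)$ is the space of Borel probability measures with finite second moment, and $\pi\in\mathcal P_2(M)$ is not a Dirac mass. We write $B_r(\mu)$ for open balls in $(\mathcal P_2(M),W)$, and
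$$I(\mu):=|\mathrm D^-H|(\mu)^2,\qquad |\mathrm D^-H|(\mu):=\limsup_{\nu\to\mu}\frac{[H(\mu)-H(\nu)]_+}{W(\mu,\nu)}.$$
In the usual smooth settings, $I$ is the relative Fisher information.

### The logarithmic Sobolev inequality

The global Polyak–Łojasiewicz constant of $H$ is
$$\alpha_\infty:=\inf\{I(\mu)/H(\mu):0<H(\mu)<\infty\}.$$
The condition $\alpha_\infty>0$ is the *logarithmic Sobolev inequality*; see [OV00] and §2. It gives exponential convergence from every starting point of finite entropy. It is also restrictive: it forces Gaussian tails, and a deep well of $V$ can make $\alpha_\infty$ very small, however far the well lies from the initial datum.

### A condition around the starting point

Extending criteria of Oymak and Soltanolkotabi [OS19] and Chatterjee [Cha22] on $\mathbb R^n$, Dello Schiavo, Maas and Pedrotti [DMP23] introduced a local condition for lower semicontinuous functionals on complete metric spaces. For the entropy it reads as follows.

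**Definition 1.1** (Conditions $(A)$ and $(A')$). A *parameter function* is a function $\theta\in C([0,\infty))\cap C^1((0,\infty))$ with $\theta(0)=0$ and $\theta'>0$. Let $\mu_0\in\mathcal P_2(M)$ with $h:=H(\mu_0)\in(0,\infty)$, and let $r>0$. Condition $(A)$ holds if $\theta(h)\le r$ and
$$\theta'(H)\cdot|\mathrm D^-H|\ge1\tag{KŁ}$$
on $B_r(\mu_0)\cap\{0<H\le h\}$. Condition $(A')$ holds if in addition $\theta(h)<r$.

By [DMP23], gradient flows starting at $\mu_0$ converge under $(A)$, and proximal point sequences converge under $(A')$. The rate depends on $\theta$. It is polynomial for $\theta(u)=cu^\gamma$ with $\gamma<\frac12$. The exponent $\gamma=\frac12$ gives Chatterjee's condition
$$\alpha(\mu_0,r):=\inf_{\substack{\mu\in B_r(\mu_0)\\0<H(\mu)\le h}}\frac{I(\mu)}{H(\mu)}>\frac{4h}{r^2},\tag{$C'$}$$
under which the flow converges exponentially at rate $\alpha(\mu_0,r)$.

Wasserstein gradient flows are among the motivations of [DMP23], and (1.1) is their basic example. We therefore ask: *how local is Condition $(A)$ for the entropy?* One may hope that a weak parameter function covers measures with no logarithmic Sobolev inequality. One may also hope that a good choice of $\mu_0$ hides a distant well, so that $\alpha(\mu_0,r)$ is much larger than $\alpha_\infty$.

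### 1.1. Main results

Our first result rules out the first possibility.

**Theorem 1.2** (Local implies global). *The following statements are equivalent:*

1. *(around the starting point) Condition $(A)$ holds for some $\mu_0$, $r$ and $\theta$;*
2. *(around the equilibrium) (KŁ) holds on $B_s(\pi)\cap\{0<H\le h\}$ for some $s,h>0$ and some parameter function $\theta$;*
3. *(everywhere) $\alpha_\infty>0$.*

*Moreover, under (2),*
$$\alpha_\infty\ge\frac1{7\,\theta'(u)^2}\qquad\text{whenever }0<u<\min\{h,\log2\}\text{ and }\theta(u)<s.\tag{1.3}$$
*Under $(A')$, statement (2) holds with the same $\theta$ and $h$, and with $s=r-\theta(h)$.*

In particular, the polynomial rates provided by $(A)$ are never the true rates for the entropy.

**Corollary 1.3.** *Suppose that $(A)$ holds at one starting point. Then $\alpha_\infty>0$. For every $\nu_0$ of finite entropy, all curves of maximal slope and all proximal point sequences starting at $\nu_0$ satisfy, respectively,*
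$$H(\nu_t)\le e^{-\alpha_\infty t}H(\nu_0)\qquad\text{and}\qquad H(\nu_k)\le(1+\alpha_\infty\tau)^{-k}H(\nu_0).$$

The second result limits what a good starting point can gain. The bound does not depend on the space, on $\pi$, or on the margin by which $(C')$ holds.

**Theorem 1.4** (Comparison of the constants). *Let $h=H(\mu_0)\in(0,\infty)$ and $\alpha=\alpha(\mu_0,r)$.*

1. *(dimension-free bound) If $\alpha>4h/r^2$, then*
$$\alpha_\infty\le\alpha\le\big(18+2\log_+\tfrac1h\big)\,\alpha_\infty .$$
2. *(the ball disappears) If $\alpha>16h/r^2$, then $B_r(\mu_0)\supset\{H\le h\}$, so that $\alpha$ equals*
$$\alpha_h:=\inf\{I(\mu)/H(\mu):0<H(\mu)\le h\}.$$

The best possible comparison between $\alpha_h$ and $\alpha_\infty$ can be found exactly.

**Definition 1.5** (Two-point constants). For $p\in(0,1)$ and $q\in[0,1]$ set
$$d_p(q):=q\log\frac qp+(1-q)\log\frac{1-q}{1-p},\qquad Q_p(q):=\frac{d_p(q)}{\big(\sqrt{q(1-p)}-\sqrt{p(1-q)}\big)^2},$$
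with $Q_p(p):=2$ by continuity. For $h\in(0,\infty]$ define
$$C_h(p):=\max\{Q_p(q):d_p(q)\le h\},\qquad\kappa(h):=\inf_{0<p<1}\frac{C_h(p)}{C_\infty(p)}.$$

**Theorem 1.6** (Optimal constant). *Let $h\in(0,\infty)$.*

1. *(comparison) $\alpha_\infty\ge\kappa(h)\,\alpha_h$.*
2. *(optimality) The factor $\kappa(h)$ cannot be increased, even for smooth positive densities on $[0,1]$.*
3. *(size) We have $1/\kappa(h)\le3+\frac12\log_+\frac1h$ and*
$$\frac h{h+\log2}\le\kappa(h)\le\frac1{1-e^{-h}}\cdot\frac h{h+\log2}.$$
*Moreover, $\kappa(h)\sim2/\log\frac1h$ as $h\downarrow0$.*

For instance, testing the logarithmic Sobolev inequality only on measures with entropy at most $7$ determines its constant within ten percent, in any dimension. Theorem 1.6 also shows that the dependence on $h$ in Theorem 1.4(1) is optimal up to a universal factor. We do not determine the best constant in the range $4h/r^2<\alpha\le16h/r^2$.

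The interpretation of logarithmic Sobolev inequalities as Łojasiewicz inequalities is developed in [BB18, HM19], following [OV00]. Other restrictions of the inequality give strictly weaker properties. Testing it near $\pi$ in $L^\infty$ gives the Poincaré inequality. Testing it on suitably semiconvex log-densities gives Talagrand's transport inequality [GRS11]. For the latter, the decisive role of measures with small entropy was observed in [CG06]. In the opposite direction, [Sam08] improves the constant on the discrete cube for densities of large entropy.

Local inequalities in Wasserstein balls for McKean–Vlasov energies are proved in [MR24, CJS25]; see also [Mon26] for degenerate global inequalities. In [MR24] they are derived from a logarithmic Sobolev assumption, whereas a Poincaré inequality suffices for the convergence results in $\chi^2$-neighbourhoods of [WC26]. Theorem 6.1 below shows that a logarithmic Sobolev inequality is necessary for a local inequality in a Wasserstein ball around a strict local minimiser. We are not aware of earlier results of this converse type.

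The proofs use several known tools: Ioffe's lemma, as in [DMP23]; Gigli's convexity of the squared slope [Gig10]; and Rothaus' lemma [Rot85] with truncation at a median, as in [BR03]. The reduction to two points uses the Markov–Krein method for Chebyshev systems [KS66]. The underlying mechanism is that $W^2$ and $I$ are convex under mixtures, while $H$ is almost affine. A Wasserstein ball therefore contains a diluted copy of every measure.

### Plan of the work

Section 2 contains preliminaries. Theorem 1.2 is proved in §3, and Theorems 1.4 and 1.6 in §4. We discuss the assumptions in §5 and treat interaction energies in §6. Computations on the two-point space are in the appendix.

## 2. The entropy in Wasserstein space

Recall that $(\mathcal P_2(M),W)$ is complete, that $W$ is weakly lower semicontinuous, and that the sub-level sets of $H$ in the space of all probability measures are weakly compact. We fix $o\in M$ and put $m(\mu):=\int\mathsf d(o,\cdot)^2\mathrm d\mu$. The letters $c,C$ denote positive constants that may change from line to line.

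**Lemma 2.1** (Mixtures). *Let $\mu,\nu\in\operatorname{dom}(H)$, $\sigma\in\mathcal P_2(M)$, and $\mu^\varepsilon:=(1-\varepsilon)\mu+\varepsilon\nu$ for $\varepsilon\in[0,1]$. Then $\varepsilon\mapsto\mu^\varepsilon$ and $\varepsilon\mapsto H(\mu^\varepsilon)$ are continuous, and*
$$W(\mu^\varepsilon,\sigma)^2\le(1-\varepsilon)W(\mu,\sigma)^2+\varepsilon W(\nu,\sigma)^2,\tag{2.1}$$
$$0\le(1-\varepsilon)H(\mu)+\varepsilon H(\nu)-H(\mu^\varepsilon)\le\min\{\log2,\ \varepsilon\log(e/\varepsilon)\},\tag{2.2}$$
$$I(\mu^\varepsilon)\le(1-\varepsilon)I(\mu)+\varepsilon I(\nu).\tag{2.3}$$

*Proof.* Mixing couplings gives (2.1) and the continuity of $\mu^\varepsilon$. The function $H(\mu^\varepsilon)$ is finite, convex and lower semicontinuous, hence continuous. Write $H(\cdot|\cdot)$ for the entropy of one measure relative to another. The middle term of (2.2) equals
$$(1-\varepsilon)H(\mu|\mu^\varepsilon)+\varepsilon H(\nu|\mu^\varepsilon).\tag{2.4}$$
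This lies between $0$ and $-(1-\varepsilon)\log(1-\varepsilon)-\varepsilon\log\varepsilon$, which proves (2.2).

Inequality (2.3) is from [Gig10] and [AGS14, §7.3]. We recall the argument for $0<\varepsilon<1$. Let $\sigma\in\operatorname{dom}(H)$, and disintegrate an optimal coupling of $\mu^\varepsilon$ and $\sigma$ into a Markov kernel $K$. Applying $K$ to $\mu$ and $\nu$ does not increase (2.4). Hence
$$H(\mu^\varepsilon)-H(\sigma)\le(1-\varepsilon)\big(H(\mu)-H(\mu K)\big)+\varepsilon\big(H(\nu)-H(\nu K)\big).$$
Also $(1-\varepsilon)W(\mu,\mu K)^2+\varepsilon W(\nu,\nu K)^2\le W(\mu^\varepsilon,\sigma)^2$. Letting $\sigma\to\mu^\varepsilon$ and using the Cauchy–Schwarz inequality gives (2.3). ∎

Let $\mathcal L$ be the space of bounded Lipschitz functions on $M$, and let $\|\cdot\|$ be the norm of $L^2(\pi)$. For $g\in\mathcal L$, with local Lipschitz constant $|\mathrm Dg|$, set
$$\mathcal E(g):=\int|\mathrm Dg|^2\mathrm d\pi,\qquad\operatorname{Ent}(g^2):=\int g^2\log\frac{g^2}{\|g\|^2}\,\mathrm d\pi,\qquad\nu_g:=\frac{g^2\pi}{\|g\|^2}.$$

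**Lemma 2.2** ([AGS14, (1.5), (1.6) and §7.2]).

1. *If $g\in\mathcal L$ and $\inf g>0$, then $I(\nu_g)\le4\mathcal E(g)/\|g\|^2$.*
2. *If $I(\rho\pi)<\infty$, there are $g_j\in\mathcal L$ with $g_j\to\sqrt\rho$ in $L^2(\pi)$ and $\limsup_j4\mathcal E(g_j)\le I(\rho\pi)$.*

For general $g\in\mathcal L$ we apply (1) to $|g|+\eta$ and let $\eta\downarrow0$. In this way, a *defective* inequality $H\le AI+B$ on $\operatorname{dom}(H)$ yields
$$\operatorname{Ent}(g^2)\le4A\,\mathcal E(g)+B\|g\|^2,\qquad g\in\mathcal L.\tag{2.5}$$
Together with (2) and Fatou's lemma, this shows that $\alpha_\infty$ is the best constant in the classical inequality $\alpha_\infty\operatorname{Ent}(g^2)\le4\mathcal E(g)$ on $\mathcal L$. It suffices to test that inequality on functions with $\inf g>0$.

As $t\to\infty$ we have $\operatorname{Ent}((g+t)^2)\to2\operatorname{Var}(g)$ and $H(\nu_{g+t})\to0$. Therefore, for every $h>0$,
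$$\alpha_h\operatorname{Var}(g)\le2\mathcal E(g),\qquad g\in\mathcal L.\tag{2.6}$$
In particular $\alpha_h<\infty$. Finally, set $\mathcal L_0:=\{g\in\mathcal L:g\ge0,\ \pi(g=0)\ge\frac12\}$.

**Lemma 2.3** (Tightening). *Suppose that $H\le AI+B$ on $\operatorname{dom}(H)$, with $A,B>0$.*

1. *If $\operatorname{Var}\le P\,\mathcal E$ on $\mathcal L$, then $1/\alpha_\infty\le A+(B+2)P/4$.*
2. *If $\|g\|^2\le P_0\,\mathcal E(g)$ on $\mathcal L_0$, then (1) applies with $P=2P_0$.*
3. *If $\alpha_\infty=0$, there are $g_j\in\mathcal L_0$ such that $\|g_j\|=1$, $\mathcal E(g_j)\to0$, and $(g_j^2)_j$ is uniformly integrable.*

*Proof.* Rothaus' lemma [Rot85], [BGL14, Lem. 5.1.4] states that
$$\operatorname{Ent}(g^2)\le\operatorname{Ent}\big((g-\textstyle\int g\,\mathrm d\pi)^2\big)+2\operatorname{Var}(g).$$
With (2.5), this gives (1). If $t$ is a median of $g$, then $(g-t)_\pm\in\mathcal L_0$ and $\operatorname{Var}(g)\le\|(g-t)_+\|^2+\|(g-t)_-\|^2$. This gives (2). If $\alpha_\infty=0$, the hypothesis of (2) fails for every $P_0$, which provides the $g_j$. Their entropies $\operatorname{Ent}(g_j^2)$ are bounded by (2.5), and uniform integrability follows. ∎

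The last tool is Ioffe's lemma [Iof00], combined with the chain rule for slopes; see [DMP23, Lem. 6.1 and Lem. A.1].

**Lemma 2.4** (Ioffe). *Let $f:\mathcal P_2(M)\to[0,\infty]$ be lower semicontinuous and let $\theta$ be a parameter function. Let $0\le u\le f(\mu)<\infty$ and $R>\theta(f(\mu))-\theta(u)$. If $\theta'(f)|\mathrm D^-f|\ge1$ on $B_R(\mu)\cap\{u<f\le f(\mu)\}$, then*
$$W(\mu,\{f\le u\})\le\theta(f(\mu))-\theta(u).$$

## 3. From a ball to the whole space

We first show that a ball around $\pi$ on which (KŁ) holds contains an entire sub-level set.

**Lemma 3.1** (Confinement of sub-level sets). *Suppose that (KŁ) holds on $B_s(\pi)\cap\{0<H\le h\}$. If $0<u\le h$ and $\theta(u)<s$, then $W(\cdot,\pi)\le\theta(u)$ on $\{H\le u\}$.*

*Proof.* Choose $0=u_0<\dots<u_N=u$ with constant increments $\theta(u_{j+1})-\theta(u_j)=\Delta<s-\theta(u)$. We prove by induction that $W(\cdot,\pi)\le\theta(u_j)$ on $\{H\le u_j\}$. This is clear for $j=0$.

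Assume it for $j$, and let $H(\mu)\le u_{j+1}$ and $W(\mu,\pi)<s-\Delta$. Then $W(\mu,\{H\le u_j\})\le\Delta$, either trivially or by Lemma 2.4 with $R=s-W(\mu,\pi)$. Hence $W(\mu,\pi)\le\theta(u_{j+1})$.

Thus, on $\{H\le u_{j+1}\}$, the function $W(\cdot,\pi)$ takes no value in the non-empty interval $(\theta(u_{j+1}),s-\Delta)$. This set contains $\pi$ and is path connected by Lemma 2.1. So $W(\cdot,\pi)\le\theta(u_{j+1})$ on all of it. ∎

**Lemma 3.2** (One level suffices). *Suppose that $I\ge J$ on $\{H=u\}$, where $J,u\in(0,\infty)$. Then*
$$J\,H(\nu)\le(u+\log2)\,I(\nu)\qquad\text{whenever }u\le H(\nu)<\infty.\tag{3.1}$$
*If $u<\log2$, then $\alpha_\infty\ge J/7$.*

*Proof.* Given such a $\nu$, choose $\varepsilon\in(0,1]$ with $H((1-\varepsilon)\pi+\varepsilon\nu)=u$. Since $I(\pi)=0$, (2.3) gives $J\le\varepsilon I(\nu)$. By (2.2), $\varepsilon H(\nu)\le u+\log2$. This proves (3.1), and also $I(\nu)\ge J$.

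Let $u<\log2$. Then $H\le\frac{2\log2}JI+\log2$ on $\operatorname{dom}(H)$. If $g\in\mathcal L_0$ and $\|g\|\ne0$, then $H(\nu_g)\ge\log2$ by Jensen's inequality. So $H(\nu_{g+\eta})>u$ and $I(\nu_{g+\eta})\ge J$ for small $\eta>0$. It follows that $J\|g\|^2\le4\mathcal E(g)$. Lemma 2.3 with $P=8/J$ yields $1/\alpha_\infty\le(4+4\log2)/J<7/J$. ∎

The ball in Condition $(A)$ is centred at $\mu_0$, so we need to locate $\pi$.

**Lemma 3.3** (Position of the equilibrium). *Assume $(A)$.*

1. *For each $u\in(0,h)$ there is $\sigma_u$ with $H(\sigma_u)\le u$ and $W(\mu_0,\sigma_u)\le\theta(h)-\theta(u)$. Moreover, $W(\mu_0,\pi)\le\theta(h)$.*
2. *The function $\Phi:=W(\mu_0,\cdot)+\theta\circ H$ satisfies $\Phi\ge W(\mu_0,\pi)$ on $\{H\le h\}$.*

*Proof.* (1) Apply Lemma 2.4 at $\mu_0$ with $R=r$. The distance to $\{H\le u\}$ is attained, by weak compactness. As $u\downarrow0$, Pinsker's inequality gives $\sigma_u\to\pi$ weakly, and the last claim follows.

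(2) If $\Phi(\mu)\ge r$, use (1). Otherwise, Lemma 2.4 with $u=0$ and $R=r-W(\mu_0,\mu)$ gives $W(\mu,\pi)\le\theta(H(\mu))$. Now use the triangle inequality. ∎

Unlike $(A')$, Condition $(A)$ allows $\pi$ to lie on the boundary of the ball. This happens, with $r=\theta(h)$ and the optimal square-root parameter function, when $\pi$ is a standard Gaussian and $\mu_0$ is a translate. Lemma 3.1 is then unavailable, and we mix with the measures $\sigma_u$ instead of $\pi$.

**Proposition 3.4** (Equilibrium on the boundary). *If $(A)$ holds and $W(\mu_0,\pi)=r$, then $\alpha_\infty>0$.*

*Proof.* Here $\theta(h)=r$. Put $J(u):=\theta'(u)^{-2}$, so that (KŁ) reads $I\ge J(H)$. For $u\in(0,h)$, Lemma 3.3 gives
$$r\le\Phi(\sigma_u)\le r-\theta(u)+\theta(H(\sigma_u)).$$
Hence $H(\sigma_u)=u$, and $\sigma_u$ minimises $\Phi$ on $\{H\le h\}$. Minimality implies $\theta(u)-\theta(H(\mu))\le W(\mu,\sigma_u)$ whenever $H(\mu)\le u$. Therefore
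$$I(\sigma_u)\le J(u),\qquad W(\mu_0,\sigma_u)^2\le(r-\theta(u))^2<r^2-r\theta(u).\tag{3.2}$$

*Step 1: levels at which $J$ increases.* For $v\in(0,h/2]$, choose $\varepsilon>0$ such that $(1-\varepsilon)\pi+\varepsilon\sigma_{h/2}$ has entropy $v$. This measure lies in $B_r(\mu_0)$ by (2.1), and $\varepsilon\le C\sqrt v$ by Pinsker's inequality. By (KŁ), (2.3) and integration,
$$J(v)\le\varepsilon J(h/2)\le C\sqrt v,\qquad\theta(v)\ge c\,v^{3/4}.\tag{3.3}$$

Call $u\in(0,h)$ *good* if there are $a>0$ and $\delta\in(0,h-u)$ with $J(u+w)\ge J(u)+aw$ for all $w\in[0,\delta]$. There are arbitrarily small good levels. Indeed, given $u_1<h$, set $a:=J(u_1)/(2u_1)$ and use (3.3) to choose $u_0\in(0,u_1)$ with $J(u_0)<J(u_1)/2$. A minimiser of $J(v)-av$ on $[u_0,u_1]$ differs from $u_1$ and is therefore good.

Let $u$ be good, $\nu\in\operatorname{dom}(H)$ and $\varepsilon\in(0,1]$. We claim that
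$$\varepsilon W(\nu,\mu_0)^2\le r\theta(u)\quad\Longrightarrow\quad\varepsilon I(\nu)\ge a\min\big\{\delta,\ H((1-\varepsilon)\sigma_u+\varepsilon\nu)-u\big\}.\tag{3.4}$$
Let $w$ be the minimum on the right; we may assume $w>0$. Choose $\varepsilon'\le\varepsilon$ such that $\mu:=(1-\varepsilon')\sigma_u+\varepsilon'\nu$ has entropy $u+w$. By (2.1) and (3.2), $\mu\in B_r(\mu_0)$. The claim follows from
$$J(u)+aw\le J(u+w)\le I(\mu)\le J(u)+\varepsilon I(\nu).$$

*Step 2: a defective inequality.* Fix a good level. Apply (3.4) with $\varepsilon=c/(1+H(\nu)+m(\nu))$, where $c\le\min\{1,\delta\}$ is so small that the hypothesis holds for every $\nu$. By (2.2), the minimum in (3.4) is at least $\varepsilon(H(\nu)-u-\log(e/\varepsilon))$. So there are $A,B>0$ with
$$H(\nu)\le AI(\nu)+B+\log\big(1+H(\nu)+m(\nu)\big),\qquad\nu\in\operatorname{dom}(H).\tag{3.5}$$

We deduce that $\pi$ has Gaussian tails. Write $\varrho:=\mathsf d(o,\cdot)$ and
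$$T=T(R):=\pi(\varrho\ge R),\qquad S=S(R):=\int_{\{\varrho\ge R\}}\varrho^2\,\mathrm d\pi.$$
We may assume that $T$ never vanishes. Suppose that $T(R+\ell)\ge T(R)/2$ for some $\ell>0$, and let $g:=\min\{1,(\varrho-R)_+/\ell\}$. Then
$$\|g\|^2\ge\frac T2,\qquad\mathcal E(g)\le\frac T{\ell^2},\qquad\log\frac1T\le H(\nu_g)\le\log\frac2T,\qquad m(\nu_g)\le\frac{2S}T.$$
Applying (3.5) to $\nu_{g+\eta}$ and letting $\eta\downarrow0$, we obtain
$$-\log\big(T\log(2e/T)+2S\big)-B\le8A/\ell^2.\tag{3.6}$$
The left side tends to infinity with $R$. Hence $T(R+1)<T(R)/2$ for all large $R$. In particular $\varrho^4$ is integrable, and $S\le C\sqrt T$.

Consequently, for $R$ at least some $R_1$ with $T(R_1)\le\frac12$, the left side of (3.6) is at least $\frac13\log\frac1T$. For such $R$ we get $T(R+\ell)<T(R)/2$ as soon as $\ell^2\log(1/T(R))>24A$. Set $R_{j+1}:=R_j+6\sqrt{A/j}$. Since $36\log2>24$, induction gives $T(R_j)\le2^{-j}$, while $R_j=O(\sqrt j)$.

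Thus $\int e^{c\varrho^2}\mathrm d\pi<\infty$ for some $c>0$. The entropy inequality $c\,m(\nu)\le H(\nu)+\log\int e^{c\varrho^2}\mathrm d\pi$ then turns (3.5) into a defective inequality $H\le A'I+B'$.

*Step 3: removing the defect.* Suppose that $\alpha_\infty=0$, and take $g_j$ from Lemma 2.3(3). By uniform integrability there is $K$ with $\|g_j\wedge K\|^2\ge\frac12$ for all $j$. As $\pi(g_j=0)\ge\frac12$, this implies $\operatorname{Var}(g_j\wedge K)\ge\frac14$. The functions
$$\varphi_j:=\frac1{2K}\Big(g_j\wedge K-\int g_j\wedge K\,\mathrm d\pi\Big)$$
satisfy $|\varphi_j|\le\frac12$ and $\int|\varphi_j|\,\mathrm d\pi\ge c_0:=1/(16K^2)$. The measures $\nu_j^\pm:=(1\pm\varphi_j)\pi$ are bounded in $\mathcal P_2(M)$, and $I(\nu_j^\pm)\le2\mathcal E(\varphi_j)\to0$.

Let $u$ be a small good level and put $\varepsilon:=u^{4/5}$. By (3.3), the hypothesis of (3.4) holds for all $\nu_j^\pm$. The measures $\mu_j^\pm:=(1-\varepsilon)\sigma_u+\varepsilon\nu_j^\pm$ have average $\bar\mu:=(1-\varepsilon)\sigma_u+\varepsilon\pi$. By (2.4) and Pinsker's inequality,
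$$\max_\pm H(\mu_j^\pm)\ge H(\bar\mu)+\tfrac12c_0^2\varepsilon^2.$$

To estimate $H(\bar\mu)$, let $\psi(z):=z\log z-z+1$. Then
$$\psi(z)-\psi((1-\varepsilon)z+\varepsilon)\le C\varepsilon\log(e/\varepsilon)\,\psi(z),\qquad z\ge0.$$
For $z\ge\frac12$, convexity bounds the left side by $\varepsilon(z-1)\log z\le C\varepsilon\psi(z)$. For $z\le\frac12$, the left side is at most $\int_0^\varepsilon|\log t|\,\mathrm dt$, and $\psi(z)\ge\psi(\frac12)>0$. Integrating at the density of $\sigma_u$ gives $H(\bar\mu)\ge u-Cu\varepsilon\log(e/\varepsilon)$.

Now $u\varepsilon\log(e/\varepsilon)=o(\varepsilon^2)$ as $u\downarrow0$. We can thus fix a good $u$ with $\max_\pm H(\mu_j^\pm)\ge u+c_0^2\varepsilon^2/4$ for all $j$. By (3.4), $\max_\pm I(\nu_j^\pm)$ stays away from zero, a contradiction. ∎

*Proof of Theorem 1.2.* If (3) holds, then (1) and (2) hold with $\theta(u)=2\sqrt{u/\alpha_\infty}$ and $r$ large.

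Assume (2) and take $u$ as in (1.3). By Lemma 3.1, $\{H=u\}\subset B_s(\pi)$. Lemma 3.2 with $J=\theta'(u)^{-2}$ gives (1.3), hence (3).

Assume (1). By Lemma 3.3, $s:=r-W(\mu_0,\pi)\ge r-\theta(h)\ge0$. If $s>0$, then $B_s(\pi)\subset B_r(\mu_0)$ and (2) holds. This also proves the assertion about $(A')$. If $s=0$, Proposition 3.4 gives (3). ∎

*Proof of Corollary 1.3.* By Theorem 1.2, $\alpha_\infty>0$. So $(C')$ holds at every $\nu_0\ne\pi$ of finite entropy for large $r$, with $\alpha(\nu_0,r)\ge\alpha_\infty$. Minimisers in (1.2) exist by weak compactness. The bounds follow from [DMP23, Cor. 1.5 and Cor. 1.7], which give them with $\alpha(\nu_0,r)$ in place of $\alpha_\infty$. ∎

## 4. Comparison of the constants

Adding a constant to $g$ leaves $\mathcal E(g)$ unchanged and brings $\nu_g$ closer to $\pi$. We must quantify how much of $\operatorname{Ent}(g^2)$ is lost in this way. The next lemma shows that the worst case is a function with two values.

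**Lemma 4.1** (Reduction to two points). *Let $Z$ be a non-constant random variable with values in $[a,b]\subset(0,\infty)$, and let $t>0$. There is a random variable $G$, taking two values in $[a,b]$, with the same mean and variance as $Z$, such that*
$$\operatorname{Ent}((G+t)^2)=\operatorname{Ent}((Z+t)^2)\qquad\text{and}\qquad\operatorname{Ent}(G^2)\ge\operatorname{Ent}(Z^2).$$

*Proof.* Let $\bar z$ and $v$ be the mean and variance of $Z$, so that $0<v\le(\bar z-a)(b-\bar z)$. For $x\in[a,\bar z-v/(b-\bar z)]$, put $y:=\bar z+v/(\bar z-x)\le b$. Let $G_x$ take the values $x$ and $y$ and have mean $\bar z$. Its variance is $v$.

Set $\phi_t(z):=(z+t)^2\log((z+t)^2)$, so that $\phi_t'''(z)=4/(z+t)>0$. For $x=a$, let $P$ be the quadratic polynomial that interpolates $\phi_t$ at $a$ and is tangent to it at $y$. By the Hermite remainder formula, $\phi_t-P$ has the sign of $(z-a)(z-y)^2$. Hence
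$$\mathbb E\phi_t(Z)\ge\mathbb EP(Z)=\mathbb EP(G_a)=\mathbb E\phi_t(G_a).$$
At the other endpoint $y=b$, and the remainder $(z-x)^2(z-b)$ gives the reverse inequality. By continuity, some $G=G_x$ satisfies $\mathbb E\phi_t(G)=\mathbb E\phi_t(Z)$. This is the required equality.

By Rolle's theorem, a non-zero element of $\operatorname{span}\{1,z,z^2,\phi_t\}$ has at most three zeros in $(0,\infty)$, counted with multiplicity. Hermite interpolation at $x$ and $y$ is therefore solvable in this space. So there are a polynomial $P$ of degree at most two and $\lambda\in\mathbb R$ such that
$$\chi:=P+\lambda\phi_t-\phi_0$$
vanishes, together with its derivative, at $x$ and $y$. By Rolle's theorem again,
$$\chi'''(z)=\frac{4\big((\lambda-1)z-t\big)}{z(z+t)}$$
has a positive zero. Thus $\lambda>1$, and this zero is unique and simple. Consequently $\chi$ has at most four zeros with multiplicity. These are the two double zeros, so $\chi$ does not change sign. Since $\lambda>1$, we have $\chi(z)\to+\infty$ as $z\to\infty$, and therefore $\chi\ge0$. Finally,
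$$0\le\mathbb E\chi(Z)-\mathbb E\chi(G)=\mathbb E\phi_0(G)-\mathbb E\phi_0(Z)=\operatorname{Ent}(G^2)-\operatorname{Ent}(Z^2).\qquad∎$$

Suppose that $G\ge0$ equals $y$ with probability $p$ and $x$ with probability $1-p$. With $q:=py^2/\mathbb EG^2$, a direct computation gives
$$\operatorname{Ent}(G^2)=d_p(q)\,\mathbb EG^2=Q_p(q)\operatorname{Var}(G).\tag{4.1}$$

*Proof of Theorem 1.6.* (1) Let $g\in\mathcal L$ with $\inf g>0$. We must show that $\kappa(h)\alpha_h\operatorname{Ent}(g^2)\le4\mathcal E(g)$. If $H(\nu_g)\le h$, this follows from Lemma 2.2 and $\kappa\le1$.

Otherwise choose $t>0$ with $H(\nu_{g+t})=h$, and apply Lemma 4.1 to $g$ on $(M,\pi)$. Let $p$ be the probability of the larger value of $G$. Let $q_0$ and $q_t$ correspond to $G$ and $G+t$ in (4.1). Then $p<q_t<q_0$ and $d_p(q_t)=h$.

By Lemma A.1, $Q_p$ increases on $[0,1-p]$ and decreases on $[1-p,1]$. If $q_t\ge1-p$, then $Q_p(q_t)\ge Q_p(q_0)$. If $q_t<1-p$, then $Q_p(q_t)=C_h(p)\ge\kappa(h)Q_p(q_0)$. In both cases $\kappa(h)\operatorname{Ent}(G^2)\le\operatorname{Ent}((G+t)^2)$. Hence
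$$\kappa(h)\alpha_h\operatorname{Ent}(g^2)\le\alpha_h\operatorname{Ent}((G+t)^2)=\alpha_h\operatorname{Ent}((g+t)^2)\le4\mathcal E(g).$$

(2) Fix $p\in(0,1)$ and put $v:=p(1-p)$. For small $\delta>0$, let $\tau_0,\tau_1$ be probability measures with smooth densities supported in $[0,\delta]$ and $[1-\delta,1]$. On $M=[0,1]$ set
$$\pi_\delta:=(1-\delta)\big((1-p)\tau_0+p\tau_1\big)+\delta\,\mathrm{Leb}.$$
It suffices to prove that
$$\limsup_{\delta\downarrow0}\frac{\alpha_\infty(\pi_\delta)}\delta\le\frac4{vC_\infty(p)},\qquad\liminf_{\delta\downarrow0}\frac{\alpha_h(\pi_\delta)}\delta\ge\frac4{vC_h(p)}.\tag{4.2}$$

For the first bound, let $g$ equal $x>0$ on $[0,\delta]$ and $y>0$ on $[1-\delta,1]$, and be affine in between. Then $\mathcal E(g)=\delta(y-x)^2/(1-2\delta)$ and $\operatorname{Ent}(g^2)\to Q_p(q)\,v(y-x)^2$. Optimise over $x$ and $y$.

For the second bound, it is enough to consider, along a sequence $\delta\to0$, measures $\mu_\delta=g^2\pi_\delta$ with $g\ge0$, $0<H(\mu_\delta)\le h$ and $I(\mu_\delta)\le C\delta H(\mu_\delta)$. By Lemma 2.2(2), $g$ is a Sobolev function and
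$$4\delta N^2\le I(\mu_\delta),\qquad N^2:=\int_0^1|g'|^2\,\mathrm dx.$$
So $N$ is bounded. The function $g$ takes the value $1$ and has oscillation at most $N$, hence is uniformly bounded.

Let $G$ equal $g(1)$ with probability $p$ and $g(0)$ otherwise. Since $|g-g(i)|\le\sqrt\delta N$ on the support of $\tau_i$, we have $\mathbb EG^2\to1$. Recall that
$$\operatorname{Ent}(Y^2)=\min_{t>0}\mathbb E\Psi_t(Y),\qquad\Psi_t(z):=z^2\log(z^2/t)-z^2+t,$$
with the minimum at $t=\mathbb EY^2$. For $t\in\{1,\mathbb EG^2\}$, the point $\sqrt t$ belongs to the range of $g$. On this range, $|\Psi_t'(z)|\le C|z-\sqrt t|\le CN$ and $0\le\Psi_t\le CN^2$. Thus $|\int\Psi_t(g)\,\mathrm d\pi_\delta-\mathbb E\Psi_t(G)|\le C\sqrt\delta N^2$ for both values of $t$, and so
$$|H(\mu_\delta)-\operatorname{Ent}(G^2)|\le C\sqrt\delta\,N^2.$$
The parameter $q$ of $G$ therefore satisfies $d_p(q)\le h+o(1)$. By (4.1), continuity of $Q_p$ and $d_p$, and $\operatorname{Var}(G)\le vN^2$, we obtain $H(\mu_\delta)\le(vC_h(p)+o(1))N^2$. This proves (4.2).

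(3) Inequality (3.1) with $u=h$ and $J=h\alpha_h$ gives $\alpha_\infty\ge\frac h{h+\log2}\alpha_h$ for every $\pi$. By (2), $\kappa(h)\ge\frac h{h+\log2}$. The remaining assertions are Lemma A.2. ∎

Lemma 3.1 alone gives a bound that degenerates when $\pi$ approaches the boundary of the ball. In that situation, however, the local inequality is almost saturated at a point well inside the ball, and we mix with that point.

*Proof of Theorem 1.4.* For any finite $a\in(4h/r^2,\alpha]$, Condition $(A')$ holds with $\theta(u)=2\sqrt{u/a}$. By Lemmas 3.3 and 3.1, $B_r(\mu_0)$ contains $\{H\le u\}$ for small $u$. Hence $\alpha\le\alpha_u<\infty$.

Rescale the distance so that $\alpha=4$, and take $\theta(u)=\sqrt u$. Put $s:=r-W(\mu_0,\pi)\ge r-\sqrt h>0$. Lemma 3.1 shows that
$$\{H\le u\}\subset B_r(\mu_0)\quad\text{and}\quad\alpha_u\ge4\qquad\text{if }0<u\le h\text{ and }u<s^2.\tag{4.3}$$
Under the hypothesis of (2) we have $s>\sqrt h$, and (2) follows.

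For (1), the bound $\alpha_\infty\le\alpha$ is trivial. Set $\beta:=\alpha_\infty/4$, which lies in $(0,1]$ by Theorem 1.2, and $k:=\min\{h,1\}/4$. We claim that
$$\frac1\beta\le9+\log\frac1\beta+\log_+\frac1h.\tag{4.4}$$
Since $\log z\le z/2$, this implies (1).

*Case 1: $s>\beta\sqrt k/160$.* Apply (4.3) and Theorem 1.6 at the level $u=\beta^2k/160^2$. This gives
$$\frac1\beta\le\frac1{\kappa(u)}\le3+\log320+\log\frac1\beta+\frac12\log_+\frac1h,$$
and (4.4) follows.

*Case 2: $s\le\beta\sqrt k/160$.* On the complete space $\{H\le k\}$, Lemma 3.3 gives $\Phi(\sigma_k)\le\sqrt h<r\le\inf\Phi+s$. By Ekeland's variational principle there is $\sigma$ with $H(\sigma)\le k$ and $W(\sigma,\sigma_k)\le\sqrt k/2$ such that
$$\Phi(\sigma)\le\Phi(\mu)+\frac{2s}{\sqrt k}W(\mu,\sigma)\qquad\text{whenever }H(\mu)\le k.$$
For these $\mu$ we get $\sqrt{H(\sigma)}-\sqrt{H(\mu)}\le(1+\beta/80)W(\mu,\sigma)$. Consequently
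$$\tfrac14I(\sigma)\le\big(1+\tfrac\beta{80}\big)^2H(\sigma)\le H(\sigma)+\tfrac{\beta k}{32},\qquad W(\mu_0,\sigma)<r-\tfrac{\sqrt k}2.$$

Let $\nu\in\operatorname{dom}(H)$ and set
$$t:=H(\nu),\qquad\varepsilon:=\frac{\beta k}{8(1+t)},\qquad\mu:=(1-\varepsilon)\sigma+\varepsilon\nu.$$
Lemma 2.4, applied to the global inequality, gives the Otto–Villani bound $W(\cdot,\pi)^2\le H/\beta$. Hence
$$W(\mu,\sigma)^2\le\varepsilon W(\nu,\sigma)^2\le2\varepsilon(t+k)/\beta\le k/4.$$
Thus $\mu\in B_r(\mu_0)$. Also $H(\mu)\le2k\le h$, so that $H(\mu)\le I(\mu)/4$. By (2.2) and (2.3),
$$(1-\varepsilon)H(\sigma)+\varepsilon t-\varepsilon\log\frac e\varepsilon\le(1-\varepsilon)H(\sigma)+\frac{\beta k}{32}+\frac\varepsilon4I(\nu).$$
Divide by $\varepsilon$ and use $\log(e(1+t))\le\frac{1+t}4+\log4$. We obtain
$$H(\nu)\le\frac12I(\nu)+1+2\log\frac{32}{\beta k}.$$
By (4.3) and (2.6), $\operatorname{Var}\le\frac12\mathcal E$. Lemma 2.3 now gives $1/\beta\le\frac72+\log\frac{32}{\beta k}$. As $\frac72+\log128<9$, this proves (4.4). ∎

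## 5. Comments on the assumption

**Remark 5.1** (Sharpness for Chatterjee's condition). For the measures $\pi_\delta$ of §4, choose any $\mu_0$ with $H(\mu_0)=h$ and take $r$ large. Then $\alpha(\mu_0,r)=\alpha_h>16h/r^2$. So $1/\kappa(h)$ is exactly the supremum of $\alpha(\mu_0,r)/\alpha_\infty$ under the hypothesis of Theorem 1.4(2).

**Example 5.2** (Integrability of $\theta'$ is needed). Let $\pi=\frac12e^{-|x|}\mathrm dx$ on $\mathbb R$. This measure is log-concave, so $H$ is geodesically convex [AGS08, §9.4], and $H\le W(\cdot,\pi)\,|\mathrm D^-H|$. Thus (KŁ) holds on $B_s(\pi)$ with $\theta'(u)=s/u$, which just fails to be integrable at $0$.

The tails of $\pi$ are not Gaussian, so $\alpha_\infty=0$. By Theorem 1.2, Condition $(A)$ fails for every starting point and every parameter function, although $\pi$ satisfies a Poincaré inequality.

**Example 5.3** (The entropy is needed). The functional $f(\mu):=\int|x|^4\mathrm d\mu$ is geodesically convex on $\mathcal P_2(\mathbb R^n)$, and $W(\cdot,\delta_0)\le f^{1/4}$. Hence $|\mathrm D^-f|\ge f^{3/4}$, and the analogue of $(A)$ holds everywhere with $\theta(u)=4u^{1/4}$. A Polyak–Łojasiewicz inequality would give $W(\cdot,\delta_0)^2\le Cf$ by Lemma 2.4, and this fails on Dirac masses. So Theorem 1.2 is not a property of the Wasserstein geometry alone.

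**Example 5.4** (The level $\log2$). Let $\pi$ be uniform on $[0,1]\cup[2,3]$. Then $\alpha_\infty=0$. The logarithmic Sobolev inequality on each interval gives $H\le CI+\log2$, so $I$ is bounded away from zero on $\{H=u\}$ for each $u>\log2$. The threshold in Lemma 3.2 therefore cannot be raised.

## 6. Extension to interaction energies

Let $M=\mathbb R^n$, and suppose that $\pi$ has a continuous positive density. We consider $F:=H+U$, where $U:\mathcal P_2(\mathbb R^n)\to\mathbb R$ satisfies $U(\pi)=0$ and
$$|U(\mu)-U(\nu)|\le L\big(W_1(\mu,\pi)+W_1(\nu,\pi)\big)W_1(\mu,\nu).\tag{6.1}$$
Here $W_1\le W$ is the Kantorovich distance.

This covers McKean–Vlasov free energies whose symmetric interaction kernel $k\in C^2$ has bounded Hessian. If $\pi$ is a stationary Gibbs measure of such an energy, then the energy equals $F$ up to a constant, with $U(\mu)=\frac12\iint k\,\mathrm d(\mu-\pi)^{\otimes2}$.

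These energies can have several critical points, so a local inequality for $F$ need not be global [MR24]. It nevertheless has a global consequence for $\pi$.

**Theorem 6.1.** *Suppose that, for some $s,h>0$ and some parameter function $\theta$, we have $F>0$ on $B_s(\pi)\setminus\{\pi\}$ and $\theta'(F)|\mathrm D^-F|\ge1$ on $B_s(\pi)\cap\{0<F\le h\}$. Then $\pi$ satisfies a logarithmic Sobolev inequality.*

*Proof.* By (6.1), $F$ is lower semicontinuous and
$$|U|\le LW_1(\cdot,\pi)^2,\qquad|\mathrm D^-F|\le\sqrt I+2LW_1(\cdot,\pi).\tag{6.2}$$
Moreover, $F$ is bounded away from zero on the sphere $\Sigma:=\{W(\cdot,\pi)=s/2\}$. Otherwise Lemma 2.4, applied to $\max\{F,0\}$, would give a point of $\{F\le0\}$ at distance less than $s/2$ from a point of $\Sigma$. Such a point lies in $B_s(\pi)\setminus\{\pi\}$, which is excluded.

We first claim that $m\le C(1+H)$. If not, take $\nu_j$ with $m(\nu_j)/(1+H(\nu_j))\to\infty$. For large $j$, choose $\varepsilon_j$ such that $\mu_j:=(1-\varepsilon_j)\pi+\varepsilon_j\nu_j\in\Sigma$. Then $\varepsilon_jm(\nu_j)\le m(\mu_j)\le C$, so $\varepsilon_j(1+H(\nu_j))\to0$. It follows that $H(\mu_j)\to0$ and
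$$W_1(\mu_j,\pi)\le\varepsilon_jW(\nu_j,\pi)\le C\sqrt{\varepsilon_j}\to0.$$
Hence $F(\mu_j)\to0$, a contradiction. In particular, $W(\cdot,\pi)^2\le C_1(1+H)$ for some $C_1$.

Next we claim that $H\le C(1+I)$. If not, take $\nu_j\in\operatorname{dom}(H)$ with $H(\nu_j)>j(1+I(\nu_j))$. Fix $u\in(0,h)$ with $C_1u<s^2$, and define $\mu_j$ as above with $\varepsilon_j:=u/H(\nu_j)$. By Lemma 2.1, $\mu_j\in B_s(\pi)$ for large $j$, $H(\mu_j)\to u$, and $I(\mu_j)\le u/j$. Again $W_1(\mu_j,\pi)\to0$. By (6.2), $F(\mu_j)\to u$ and $|\mathrm D^-F|(\mu_j)\to0$, contrary to the hypothesis.

Finally, suppose that $\alpha_\infty=0$ and take $g_j$ from Lemma 2.3(3). On each large Euclidean ball, $\pi$ is comparable to Lebesgue measure and $g_j$ vanishes on a subset of $\pi$-measure at least $\frac14$. The Poincaré inequality on that ball gives $g_j\to0$ in $L^2$ there. By uniform integrability $\|g_j\|\to0$, a contradiction. ∎

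## Appendix A. Estimates on the two-point space

The value of $C_\infty(p)$ below is the classical two-point constant; see [DS96].

**Lemma A.1.** *The function $Q_p$ increases on $[0,1-p]$ and decreases on $[1-p,1]$. In particular, $C_\infty(p)=\frac1{1-2p}\log\frac{1-p}p$ for $p\ne\frac12$.*

*Proof.* Let $q\in(0,1)\setminus\{p\}$, and take $G$ as in (4.1) with $\mathbb EG^2=1$. Its values are $e^a$ and $e^{-b}$ with $a,b>0$. Their probabilities are proportional to $1-e^{-2b}$ and $e^{2a}-1$. Hence
$$\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}\operatorname{Ent}((G+t)^2)=4\,\mathbb E[G\log G]$$
is a positive multiple of $a\sinh b-b\sinh a$, which has the sign of $b-a$. Since $e^{2(a-b)}=\frac{q(1-q)}{p(1-p)}$, this is the sign of $(p-q)(1-p-q)$.

The variance of $G+t$ is constant, and the derivative of its parameter $q_t$ has the sign of $p-q$. By (4.1), $Q_p'(q)$ has the sign of $1-p-q$. ∎

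**Lemma A.2.** *For every $h>0$,*
$$\frac1{3+\frac12\log_+\frac1h}\le\kappa(h)\le\frac h{(1-e^{-h})(h+\log2)}.$$
*Moreover, $\kappa(h)\log\frac1h\to2$ as $h\downarrow0$.*

*Proof.* For the lower bound, we may assume that $C_h(p)<C_\infty(p)$ and, by symmetry, that $p<\frac12$. By Lemma A.1, $Q:=C_h(p)=Q_p(q)\ge2$, where $p<q<1-p$ and $d_p(q)=h$. The denominator of $Q_p(q)$ is at most $q-p$, and $d_p(q)\ge q\log\frac qp-(q-p)$. Hence $Q\ge h/q$ and $Q\ge\log\frac qp-1$. Using also $\log\frac{1-p}p\le\frac{1-2p}p$, we find
$$C_\infty(p)\le2+\log\frac1p=2+\log\frac qp+\log\frac1q\le3+Q+\log\frac Qh.$$
Dividing by $Q\ge2$ gives the lower bound.

For the upper bound, choose $p<\frac12$ with $4p(1-p)=e^{-2h}$. Then $d_p(\frac12)=h$, and $C_h(p)=Q_p(\frac12)=2h/(1-e^{-h})$. The function $(1-p)\log(1-p)-p\log p$ is concave on $[0,\frac12]$ and vanishes at the endpoints, so it is non-negative there. This is equivalent to
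$$C_\infty(p)\ge-\log\big(p(1-p)\big)=2h+2\log2,$$
and the upper bound follows.

Finally, let $h\downarrow0$ and take $p=h\log\frac1h$. The constraint $d_p(q)\le h$ forces $q/p\to1$. Both values of the normalised variable $G$ then tend to $1$, so $C_h(p)\to2$ by Taylor expansion. Since $C_\infty(p)\sim\log\frac1h$, we get $\limsup\kappa(h)\log\frac1h\le2$. The lower bound gives the matching limit inferior. ∎
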